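# Regret Bounds for Every Curvature Sequence: Follow The Approximate Leader and the Price of Hidden Curvature

Claude

*Autonomous unpublished manuscript*

## Abstract

Putta and Agrawal bound the regret of Follow The Approximate Leader (FTAL) in terms of the smallest curvature $\min_t\beta_t$, so one flat round can ruin the guarantee. We replace this minimum by a rank-weighted sum. With the curvatures sorted as $\beta_{(1)}\le\dots\le\beta_{(T)}$, a self-tuning optimistic FTAL has regret
$$O\Big(\min_k\Big\{GD\sqrt k+n\sum_{j>k}\frac1{j\beta_{(j)}}\Big\}\Big).$$
On a Euclidean ball with $T\ge n$, this is minimax optimal for every sorted list of curvatures in $[0,1/(GD)]$.

We then show that the player need not observe the curvatures. A player that sees only gradients attains the same bound with an extra factor $\log(2n)$ on the first term, plus $\log\log T$ terms if the sorted list is also unknown. The best previous factor was $\sqrt{n\log T}$, and we prove that $\sqrt{\log n}$ is unavoidable. This second player is not computationally efficient.

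## 1. Introduction

This paper concerns *online convex optimization* with costs whose curvature changes over time. In round $t=1,\dots,T$, a player commits to a point $w_t$ of a closed convex set $\mathcal D\subseteq\mathbb R^n$. An environment then chooses a differentiable convex cost $f_t$. Performance against $w\in\mathcal D$ is measured by the *regret* $\mathcal R_T(w)=\sum_t(f_t(w_t)-f_t(w))$. In the *optimistic* setting, the player also receives a differentiable convex hint $m_t$ before moving.

FTAL [8] minimizes a sum of quadratic lower-bounds on the past costs. Putta and Agrawal [11] let each lower-bound have its own curvature $\beta_t$. From their inequality for Optimistic Follow The Leader they derive [11, Theorem 4]:
$$\mathcal R_T(w)\le\frac{n}{2\min_t\beta_t}\left(1+\log\Big(1+\frac{\mathcal G_T^2\mathcal M_T^2\min_t\beta_t}{n^2}\Big)\right),\tag{1}$$
where $\mathcal G_T^2=\sum_t\beta_t\|\nabla f_t(w_t)\|^2$ and $\mathcal M_T^2=\sum_t\|w_t-w_{t+1}\|^2$.

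This bound charges every round at the rate of the flattest one. It also requires the player to be told $\beta_t$. We address both restrictions.

### 1.1. Our Contributions

- **Observed curvature.** Theorem 2 strengthens (1) for the same algorithm and gives a self-tuning variant. Theorem 3 shows that this variant is minimax optimal, up to a universal constant, for every sequence of curvatures in $[0,1/(GD)]$.
- **Hidden curvature.** Theorem 5 nearly matches this rate from gradients alone. Theorem 6 shows that an exact match is impossible.

Table 1: Earlier bounds and ours (⋆) for $G=D=1$, up to constants. The last column uses the best $k$ and large $T$.

| Method | Feedback | Regret | Example: $\beta_{(j)}=j/T$ |
|---|---|---|---|
| FTAL [11] | gradient, curvature | $n\log T/\beta_{(1)}$ | trivial |
| Kamijima–Ito [10], tuned threshold | gradient, curvature class | $\sqrt k+n\log T/\beta_{(k+1)}$ | $(nT\log T)^{1/3}$ |
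| Theorem 2⋆ (optimal) | gradient, curvature | $\sqrt k+n\mathcal H_k$ | $(nT)^{1/3}$ |
| MetaGrad [15, 10] | gradient | $\sqrt{kn\log T}+n\log T/\beta_{(k+1)}$ | $(n\log T)^{2/3}T^{1/3}$ |
| Theorem 5⋆ | gradient | $L\sqrt k+n\mathcal H_k+\ell/\beta_{(2k)}$ | $(L^2(n+\ell)T)^{1/3}$ |

### 1.2. Notation

Norms are Euclidean norms or operator norms, and $D$ is the diameter of $\mathcal D$. Let $\nabla_t=\nabla f_t(w_t)$ and $v_t=\nabla_t-\nabla m_t(w_t)$, so that $v_t=\nabla_t$ when there are no hints.

The subscript $(j)$ denotes the round with the $j$-th smallest curvature. We set $1/0=\infty$, and $\beta_{(j)}=\infty$ for $j>T$. Define
$$\mathcal H_k=\sum_{j=k+1}^T\frac1{j\beta_{(j)}},\qquad \ell=\log\log(16T),\qquad L=\log(2n)+\sqrt\ell .$$
All constants hidden by $O(\cdot)$ are universal.

## 2. Optimistic Follow The Approximate Leader

**Assumption 1** *In each round there is a $\beta_t\ge0$ such that $f_t(w)\ge f_t(w_t)+\hat f_t(w)$ for all $w\in\mathcal D$, where*
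$$\hat f_t(w)=\nabla_t^\top(w-w_t)+\frac{\beta_t}2\big(v_t^\top(w-w_t)\big)^2 .$$

Without hints, this is the assumption of [11], required only at $w_t$. It remains true when $\beta_t$ is lowered, and every convex cost satisfies it with $\beta_t=0$. Let $A_t=\sum_{s\le t}\beta_sv_sv_s^\top$.

**Algorithm 1: Self-tuning Optimistic FTAL** (for $0<D<\infty$)

Set $F_0=0$ and $\lambda_0=0$. For $t=1$ to $T$:

1. Receive $m_t$ and play $w_t\in\arg\min_{w\in\mathcal D}F_{t-1}(w)+m_t(w)$.
2. Observe $\nabla_t$ and $\beta_t$.
3. If $v_t=0$, set $\lambda_t=\lambda_{t-1}$. Otherwise let $\lambda_t>\lambda_{t-1}$ be the unique solution of $D^2(\lambda_t-\lambda_{t-1})=v_t^\top(\lambda_tI+A_t)^{-1}v_t$.
4. Set $F_t(w)=F_{t-1}(w)+\hat f_t(w)+\frac{\lambda_t-\lambda_{t-1}}2\|w-w_t\|^2$.

Beyond the work of FTAL, a round needs one eigendecomposition and one scalar root. The *unregularized* version keeps $\lambda_t=0$. It also applies to unbounded domains whenever the minimizers exist, and without hints it is the FTAL of [11].

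### 2.1. New Regret Inequality

Define
$$P(\lambda)=\sum_{t=1}^Tv_t^\top(\lambda I+A_t)^{-1}v_t,\qquad\Gamma(\rho)=\inf_{\lambda>0}\{\lambda\rho^2+P(\lambda)\}.$$

**Theorem 2** *Let Assumption 1 hold and let $w\in\mathcal D$.*

*(a) Algorithm 1 has $\mathcal R_T(w)\le\Gamma(D)$. The unregularized version has $\mathcal R_T(w)\le\frac12\Gamma(\mathcal M_T)$, where $\mathcal M_T^2=\sum_t\|w_t-w'_{t+1}\|^2$ and $w'_{t+1}$ minimizes $F_t$ on $\mathcal D$.*

*(b) Suppose all $\beta_t>0$. If $Q_0=0$ and $Q_j\ge\sum_{i\le j}\beta_{(i)}\|v_{(i)}\|^2$ for all $j$, then*
$$P(\lambda)\le\sum_{j=1}^T\frac n{\beta_{(j)}}\log\frac{n\lambda+Q_j}{n\lambda+Q_{j-1}}.\tag2$$

*(c) If $\|v_t\|\le G$ for all $t$, then for every integer $k\ge1$, Algorithm 1 has*
$$\mathcal R_T(w)\le\Gamma(D)\le4GD\sqrt k+2n\mathcal H_k .$$

To recover (1), take the smallest admissible $Q_j$, raise every weight $1/\beta_{(j)}$ in (2) to $1/\beta_{(1)}$, and set $\lambda=n/(\beta_{(1)}\mathcal M_T^2)$. Thus Theorem 2 is never weaker than (1).

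### 2.2. Matching Lower-bound

**Theorem 3** *Let $\mathcal D$ be a Euclidean ball, let there be no hints, and fix $\beta_1,\dots,\beta_T\in[0,1/(GD)]$. Let $\Gamma^\star$ be the supremum of $\Gamma(D)$ over all vectors with $\|v_t\|\le G$. The minimax regret over $G$-Lipschitz costs satisfying Assumption 1 lies in $[\Gamma^\star/528,\ \Gamma^\star]$. The lower-bound holds for randomized players that know the curvatures in advance and observe all of $f_t$.*

*If $T\ge n$ and the $\beta_t$ are nondecreasing, then*
$$\Gamma^\star\ge\tfrac14\min_{k\ge n}\{GD\sqrt k+n\mathcal H_k\}.$$

So when $T\ge n$ and the environment chooses the order of a given list, the minimax regret is $\Theta(\min_{k\ge n}\{GD\sqrt k+n\mathcal H_k\})$. Appendix A.1 relates these results to earlier ones.

## 3. Hidden Curvature

In this section $\mathcal D$ is compact, there are no hints, and $\|\nabla_t\|\le G$. The player sees $\nabla_t$ but never $\beta_t$.

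### 3.1. New Regret Inequality

Rescale and translate so that $G=D=1$ and $0\in\mathcal D$. This multiplies each $\beta_t$ by $GD$ and divides the regret by $GD$. For a comparator $u$, write $z_t=\nabla_t^\top(w_t-u)\in[-1,1]$. Assumption 1 gives
$$\mathcal R_T(u)\le\sum_t\big(z_t-\tfrac{\beta_t}2z_t^2\big).\tag3$$

We bound $\sum_tz_t$ by quadratic penalties that switch off when $|z_t|$ is large. A curved round absorbs most of its penalty through (3), and a flat round pays only a small bounded amount.

A *schedule* $\theta=(a,b)$ consists of a number $a\ge1$ and a bounded sequence $0=b_0=b_1\le b_2\le\cdots$. It determines
$$a_i=4^{-i}a,\qquad\sigma_0=\infty,\qquad\sigma_i=2^{1-i-b_i}\ (i\ge1),\qquad c_i=a_i+3\min\{1,\sigma_i\}.$$
With $h(x)=(1+x)\log(1+x)-x\log x$, define
$$\phi_\theta(z)=\sum_{i\ge0}\frac8{a_i}z^2e^{-z^2/\sigma_i^2},\qquad S(s)=\log(n+2)+n\,h\Big(\frac1{ns^2}\Big).$$

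**Theorem 4** *For every horizon $T$ and finite set $\Theta$ of schedules, there is a deterministic player that sees only gradients and guarantees, for all $u\in\mathcal D$ and $\theta\in\Theta$,*
$$\sum_{t=1}^Tz_t\le\sum_{t=1}^T\phi_\theta(z_t)+V_\theta+1,\qquad V_\theta=\sum_{i\ge0}c_i\big(S(\sigma_{i+1})+\log|\Theta|\big).$$

The player is defined by backward induction on a finite net of $\mathcal D$ (Appendix E). A suitable choice of $\Theta$ gives our main result, stated in the original units.

**Theorem 5** *Let Assumption 1 hold with all $\beta_t\le1/(GD)$. There is a deterministic player, depending only on $\mathcal D$, $G$ and $T$, that sees only gradients and guarantees*
$$\mathcal R_T(w)=O\Big(GDL\sqrt k+n\mathcal H_k+\frac{\ell}{\beta_{(2k)}}\Big)$$
*for all $w\in\mathcal D$ and all integers $k\ge\max\{n,\ell\}$.*

*If the sorted list of curvatures is known in advance, but its order of arrival is not, such a player can guarantee*
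$$\mathcal R_T(w)=O\Big(\min_{k\ge n}\big\{GD\log(2n)\sqrt k+n\mathcal H_k\big\}\Big).$$

By Theorem 3, on a ball with $T\ge n$, hiding which round has which curvature costs at most a factor $O(\log(2n))$. This holds for every list, however long the horizon.

For example, suppose it is known that all but $k$ rounds have curvature at least $\beta\le1/(GD)$, and $T\ge2$. Then the regret is
$$O\big(GD\sqrt k\log(2n)+n\beta^{-1}\log T\big).$$

### 3.2. Hiding the Curvature Has a Price

**Theorem 6** *Let $\mathcal D$ be the unit ball, $n\ge2$, $k\ge\log_2n$ and $T\ge nk$. Consider any randomized player that observes only $f_t(w_t)$ and $\nabla_t$. There is an environment with $2$-Lipschitz convex costs, and with $\beta_t=1/4$ in all but at most $k$ rounds, such that*
$$\mathbb E\max_{w\in\mathcal D}\mathcal R_T(w)\ge\tfrac18\sqrt{k\lfloor\log_2n\rfloor}.$$

On the same class, Algorithm 1 has regret $O(\sqrt k+n\log T)$. Taking $T=nk$ and $k$ large separates the two feedback models by a factor $\Omega(\sqrt{\log n})$. Earlier gradient-only bounds are discussed in Appendix A.2.

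## 4. Application: Online Portfolio Selection

Here $\mathcal D$ is the simplex and $f_t(w)=-\log(r_t^\top w)$, where $r_t$ has positive entries and $\|r_t\|_\infty=1$. By [11, Lemma 7], Assumption 1 holds without hints for $\beta_t=r_t^\top w_t$. Let $\hat r_{(1)}\le\dots\le\hat r_{(T)}$ be the sorted values of $\min_ir_t[i]$.

**Corollary 7** *Algorithm 1 has*
$$\mathcal R_T(w)\le\frac2{\hat r_{(1)}}+n\sum_{j=1}^T\frac1{j\,\hat r_{(j)}}.$$

The bound of [11, Theorem 8] has order $n\log T/\hat r_{(1)}$. In Corollary 7, a single crash adds $O(n/\hat r_{(1)})$ and no longer multiplies $\log T$.

## 5. Application: Online Linear Regression

Let $\mathcal D=\mathbb R^n$, $f_t(w)=\frac12(x_t^\top w-y_t)^2$ and $m_t(w)=\frac12(x_t^\top w)^2$, with $0<\|x_t\|\le R$. Sort the labels as $y_{(1)}^2\ge\dots\ge y_{(T)}^2$. Put
$$\kappa=\sum_t\frac{\|x_t\|^2}{\sigma_{\min}(\sum_{s\le t}x_sx_s^\top)^2},$$
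where $\sigma_{\min}$ is the least nonzero singular value.

**Corollary 8** *For all $w\in\mathbb R^n$, the forecaster of [11, Theorem 12] has*
$$\mathcal R_T(w)\le\frac{ny_{(1)}^2}2\Big(1+\log\Big(1+\frac{R^2\kappa}{n^2}\Big)\Big)+\frac n2\sum_{j=2}^T\frac{y_{(j)}^2}{j-1}.$$

In [11], the logarithm multiplying $y_{(1)}^2$ contains $\sum_t\|x_t\|^2$ in place of $R^2$. Here, when $\kappa$ stays bounded, the contribution of the largest label does not grow with $T$.

## 6. Conclusions

With observed curvature, the minimax regret is governed by a rank-weighted sum of inverse curvatures, and a self-tuning FTAL attains it. With hidden curvature and a known sorted list, the worst-case loss is a factor between $\sqrt{\log n}$ and $\log n$.

We have not closed that gap. We also do not know whether a polynomial-time player can achieve Theorem 5, or whether its $\log\log T$ terms are necessary.

## Appendix A. Prior Work

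### A.1. Observed Curvature

Bartlett, Hazan and Rakhlin [3] adapt to varying *strong* convexity. The balancing rule in Algorithm 1 is a matrix version of theirs, in the proximal form of [5]. The unregularized half of Theorem 2(a) is an intermediate step in [11]. The adversary in Theorem 3 adapts the quadratic games of [1].

For curvature along the gradient only, the closest work is by Kamijima and Ito [10]. They split the rounds into classes using a threshold $\beta$ supplied in advance. With $k$ rounds below the threshold, they obtain $O(GD\sqrt k+n\beta^{-1}\log T)$, and they give a lower-bound for that two-class problem. Since $\mathcal H_k\le\log(T/k)/\beta_{(k+1)}$ for $1\le k<T$, Theorem 2 gives this upper bound for all thresholds at once. Table 1 shows that it can beat the best threshold by an unbounded factor.

### A.2. Hidden Curvature

From MetaGrad [15], Kamijima and Ito derive the gradient-only bound $O(GD\sqrt{kn\log T}+n\beta^{-1}\log T)$. Related bounds for rounds of weak curvature appear in [2]. Remark 5.9 of [10] leaves open the gap between $\sqrt{kn\log T}$ and $\sqrt k$. Theorems 5 and 6 show that neither is the minimax rate under gradient feedback. MetaGrad keeps two advantages: it is efficient, and its bound for purely convex costs has no factor $\log n$.

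The idea of matrix potentials on polynomial features at geometrically spaced scales comes from Sakaue's work on inverse optimization [13]. An efficient method for that problem appears in [7]. Sakaue [14] bounds $\sum_tz_t-\varepsilon\sum_t|z_t|$. Theorem 4 instead uses penalties that stop growing in $|z_t|$, which is what makes the dimension factor on $\sqrt k$ logarithmic.

Our feature vectors are built from the coherent states of quantum optics, whose entropy bound is standard. The fixed-point step is in the spirit of calibration arguments [6]. Weighting the comparators by a learning rate follows [15].

### A.3. Online Portfolio Selection

The data-dependent logarithmic bound of [12] also scales with the single worst round. Regret $O(n\log T)$ without any assumption on the returns is attained by more expensive methods [4, 9]. Corollary 7 improves the guarantee for FTAL-type methods, not that worst-case rate.

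## Appendix B. Auxiliary Results

**Lemma 9** ([8, Lemma 11], in the form of [11, Lemma 14]) *For $\lambda>0$ and $x_1,\dots,x_N\in\mathbb R^n$,*
$$\sum_tx_t^\top\Big(\lambda I+\sum_{s\le t}x_sx_s^\top\Big)^{-1}x_t\le n\log\Big(1+\frac{\sum_t\|x_t\|^2}{n\lambda}\Big).$$

For a positive semidefinite matrix $X$, let $\mathrm{Ent}(X)=-\operatorname{tr}X\log X$.

**Lemma 10** *Let $X_0,\dots,X_T$ be a martingale of positive semidefinite matrices on a finite probability space, with $X_0$ deterministic. Let $H_t$ be arbitrary random symmetric matrices with $\|H_t\|\le\gamma$. For every $\alpha>0$,*
$$\mathbb E\sum_t\operatorname{tr}H_t(X_t-X_{t-1})\le\frac1\alpha\,\mathbb E\sum_t\operatorname{tr}H_t^2X_t+(\alpha+\gamma)\big(\mathrm{Ent}(X_0)-\mathbb E\,\mathrm{Ent}(X_T)\big).$$

**Proof** Write $X=X_t$, $Y=X_{t-1}$, $H=H_t$ and $Z=X^{1/2}-Y^{1/2}$. Then $X-Y=X^{1/2}Z+ZX^{1/2}-Z^2$, so
$$\operatorname{tr}H(X-Y)\le2\|HX^{1/2}\|_F\|Z\|_F+\gamma\|Z\|_F^2\le\frac1\alpha\operatorname{tr}H^2X+(\alpha+\gamma)\|Z\|_F^2 .$$

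Let $x_j$ and $y_l$ be the eigenvalues of $X$ and $Y$. Let $\omega_{jl}$ be the squared inner product of the corresponding unit eigenvectors. By the martingale property, the range of $X$ almost surely lies in that of $Y$. Hence $\omega_{jl}=0$ whenever $x_j>0=y_l$.

The scalar inequality $(\sqrt x-\sqrt y)^2\le x\log(x/y)-x+y$ now gives
$$\|Z\|_F^2=\sum_{j,l}\omega_{jl}(\sqrt{x_j}-\sqrt{y_l})^2\le\operatorname{tr}(X\log X-X\log Y-X+Y),$$
with $\log Y$ taken on the range of $Y$. The right side has expectation $\mathbb E\,\mathrm{Ent}(Y)-\mathbb E\,\mathrm{Ent}(X)$, which telescopes. ∎

**Lemma 11**

*(i) $S$ is decreasing, and $S(2^{-x}s)\le S(s)+2nx$ for $x\ge0$.*

*(ii) $\sum_{i\ge0}4^{-i}S(2^{-i})=O(\log^2(2n))$.*

*(iii) $\int_0^1S(s)\,ds=O(\sqrt n)$.*

*(iv) For every schedule, $j\ge0$ and $|z|\le1$, we have $\sum_{i\ge j}\frac8{a_i}z^2e^{-z^2/\sigma_i^2}\le\frac{100}a4^{-b_j}$.*

**Proof** (i) This follows from $h'(x)=\log(1+1/x)\in(0,1/x]$.

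(ii) For $m=4^i$,
$$\frac nmh\Big(\frac mn\Big)=\log\Big(1+\frac nm\Big)+\frac nm\log\Big(1+\frac mn\Big).$$
There are $O(\log(2n))$ terms with $m\le n$, and each is at most $1+\log(1+n)$. The terms with $m>n$ are at most $\frac nm(1+\log\frac{2m}n)$ and sum to $O(1)$. The summand $\log(n+2)$ contributes $O(\log(2n))$.

(iii) We have $\int_0^\infty n\,h(1/(ns^2))\,ds=\sqrt n\int_0^\infty h(x^{-2})\,dx$. The last integrand is $O(\log(1/x))$ near $0$ and $O(x^{-2}\log x)$ near infinity.

(iv) For $i\ge1$, the $i$-th term equals $\frac{32}a4^{-b_i}\xi_ie^{-\xi_i}$, where $\xi_i=z^2/\sigma_i^2$. Since $\xi_{i+1}\ge4\xi_i$ and $\xi e^{-\xi}\le\min\{\xi,1/\xi\}$, we have $\sum_i\xi_ie^{-\xi_i}\le8/3$. The term $i=0$ is at most $8/a$. ∎

In particular, $\phi_\theta$ is bounded on $[-1,1]$ and $V_\theta$ is finite.

## Appendix C. Proof of Theorem 2

**(a)** The quadratic $F_t$ has Hessian $\lambda_tI+A_t$. It satisfies $F_t(w_t)=F_{t-1}(w_t)$ and $\nabla F_t(w_t)=\nabla F_{t-1}(w_t)+\nabla_t$.

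Let $w\in\mathcal D$ and $d=w-w_t$. Optimality of $w_t$ gives $(\nabla F_{t-1}(w_t)+\nabla m_t(w_t))^\top d\ge0$. Therefore
$$F_t(w)\ge\min_{\mathcal D}F_{t-1}+v_t^\top d+\tfrac12d^\top(\lambda_tI+A_t)d.\tag4$$

In Algorithm 1, the last two terms sum to at least $-\frac12D^2(\lambda_t-\lambda_{t-1})$. So $\min_{\mathcal D}F_T\ge-\frac12\lambda_TD^2$, and
$$\mathcal R_T(w)\le-\sum_t\hat f_t(w)\le-F_T(w)+\tfrac12\lambda_TD^2\le\lambda_TD^2 .$$
Given $\lambda>0$, let $\tau$ be the last index with $\lambda_\tau\le\lambda$. Then
$$\lambda_TD^2=\lambda_\tau D^2+\sum_{t>\tau}v_t^\top(\lambda_tI+A_t)^{-1}v_t\le\lambda D^2+P(\lambda).$$

For the unregularized version, put $w=w'_{t+1}$ in (4). For any $\lambda>0$,
$$v_t^\top d+\tfrac12d^\top A_td\ge-\tfrac12v_t^\top(\lambda I+A_t)^{-1}v_t-\tfrac\lambda2\|d\|^2 .$$
Sum over $t$ and use $\mathcal R_T(w)\le-\min_{\mathcal D}F_T$.

**(b)** Let $\zeta_t=\beta_tv_t^\top(\lambda I+A_t)^{-1}v_t$ and fix $j$. Deleting from each $A_t$ all rounds other than the $j$ flattest can only increase $\zeta_t$. Apply Lemma 9 to the vectors $\sqrt{\beta_t}v_t$ of those $j$ rounds, in their order of arrival:
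$$\sum_{i\le j}\zeta_{(i)}\le n\log\Big(1+\frac{Q_j}{n\lambda}\Big).$$
Summation by parts gives
$$P(\lambda)=\sum_{j=1}^T\Big(\frac1{\beta_{(j)}}-\frac1{\beta_{(j+1)}}\Big)\sum_{i\le j}\zeta_{(i)}.$$
The coefficients are nonnegative. Insert the bound on the inner sums and sum by parts again to obtain (2).

**(c)** Take $Q_j=G^2\sum_{i\le j}\beta_{(i)}$. By (2) and $\log(1+x)\le x$,
$$P(\lambda)\le\sum_{j=1}^T\frac{nG^2}{n\lambda+Q_{j-1}}.$$
By continuity, this also holds when some curvatures vanish.

Each term with $j\le2k+1$ is at most $G^2/\lambda$. For $j\ge2k+2$, put $i=\lfloor j/2\rfloor>k$. Then $Q_{j-1}\ge G^2(j-i)\beta_{(i)}\ge G^2i\beta_{(i)}$, and each $i$ arises at most twice. Hence
$$P(\lambda)\le(2k+1)G^2/\lambda+2n\mathcal H_k.$$
Optimizing $\lambda$ gives $\Gamma(D)\le2GD\sqrt{2k+1}+2n\mathcal H_k$, and $2\sqrt{2k+1}\le4\sqrt k$. ∎

## Appendix D. Proof of Theorem 3

The upper bound is Theorem 2(a). For the lower-bound, center the ball at $0$ and fix vectors with $\|v_t\|\le G$, not all zero. Since $P$ is positive, continuous and nonincreasing, some $\lambda>0$ satisfies $P(\lambda)=\lambda D^2/32$. Then $\Gamma(D)\le33P(\lambda)$.

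**The comparator.** Let $\epsilon_t$ be independent uniform signs, and set
$$p_t=v_t^\top(\lambda I+A_t)^{-1}v_t,\qquad u_0=0,\qquad u_t=u_{t-1}-\epsilon_t(\lambda I+A_t)^{-1}v_t .$$
The squared step lengths sum to at most $P(\lambda)/\lambda=D^2/32$.

Let $\tau$ be the first time that $\|u_t\|>D/4$, or $T$ if there is none. Every step is shorter than $D/4$, so $u_0,\dots,u_\tau\in\mathcal D$. Doob's inequality gives $\Pr(\tau=T)\ge1/2$.

**The costs.** Put $f_t=0$ for $t>\tau$. For $t\le\tau$, put
$$f_t(w)=\tfrac14\Big(\epsilon_tv_t^\top(w-u_{t-1})+\tfrac{\beta_t}2\big(v_t^\top(w-u_{t-1})\big)^2\Big).$$
Since $\beta_tGD\le1$, every gradient on $\mathcal D$ has the form $\gamma v_t$ with $|\gamma|\le1/2$. The Hessian is $\frac{\beta_t}4v_tv_t^\top\succeq\beta_t\gamma^2v_tv_t^\top$. So $f_t$ is $G$-Lipschitz and satisfies Assumption 1 at every base point.

**The regret.** The sign $\epsilon_t$ is independent of $w_t$, $u_{t-1}$ and the event $\{t\le\tau\}$. Thus $\mathbb Ef_t(w_t)\ge0$.

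By induction, for $t\le\tau$ the quadratic $\frac\lambda2\|w\|^2+4\sum_{s\le t}f_s(w)$ has Hessian $\lambda I+A_t$, minimizer $u_t$, and minimum $-\frac12\sum_{s\le t}p_s$. Consequently
$$\mathbb E\,\mathcal R_T(u_\tau)\ge\tfrac18\,\mathbb E\sum_{t\le\tau}p_t\ge\frac{P(\lambda)}{16}\ge\frac{\Gamma(D)}{528}.$$
Now take the supremum over the $v_t$.

**Sorted curvatures.** Let $v_t$ cycle through $G$ times the standard basis vectors. For any $\lambda>0$, monotonicity of the $\beta_t$ gives
$$p_t\ge\frac{G^2}{\lambda+G^2\lceil t/n\rceil\beta_t}.$$
The rounds with $G^2\lceil t/n\rceil\beta_t\le\lambda$ form an initial segment, of length $k$ say. Then
$$\lambda D^2+P(\lambda)\ge\lambda D^2+\frac{kG^2}{2\lambda}+\frac12\sum_{t>k}\frac1{\lceil t/n\rceil\beta_t}\ge GD\sqrt k+\frac12\sum_{t>k}\frac1{\lceil t/n\rceil\beta_t}.$$

For $t>n$ we have $\lceil t/n\rceil\le2t/n$, which settles the case $k\ge n$. If $k<n$, each round $k<t\le n$ contributes at least $GD/2$. Since $\sqrt k+(n-k)/2\ge\sqrt n/2$, the right side is then at least $\frac14(GD\sqrt n+n\mathcal H_n)$. ∎

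## Appendix E. Proof of Theorem 4

For a schedule, define
$$\psi_i(z)=z\big(e^{-z^2/\sigma_i^2}-e^{-z^2/\sigma_{i+1}^2}\big),\qquad\text{so that}\qquad\sum_{i\ge0}\psi_i(z)=z.$$
We first write each $\psi_i$ as a quadratic form in features of low entropy.

**Lemma 12** *Fix a schedule, an index $i\ge0$, and a finite subset $U$ of the unit ball. There are unit vectors $\Phi(u)$, $u\in U$, in a finite-dimensional Euclidean space with the following properties.*

*(i) Every convex combination $\rho$ of the matrices $\Phi(u)\Phi(u)^\top$ has $\mathrm{Ent}(\rho)\le S(\sigma_{i+1})$.*

*(ii) For all $g,w$ in the unit ball, there is a symmetric $H$ with $\|H\|\le3\min\{1,\sigma_i\}$ such that, for all $u\in U$ and $z=g^\top(w-u)$,*
$$\Phi(u)^\top H\Phi(u)=\psi_i(z),\qquad\|H\Phi(u)\|^2\le8z^2e^{-z^2/\sigma_i^2}.$$

**Proof** Write $s=\sigma_{i+1}$. Define the unit vectors
$$\varphi(x)=\Big(e^{-x^2/2}\frac{x^m}{\sqrt{m!}}\Big)_{m\ge0},\qquad\chi(u)=\frac1{\sqrt2}\Big(1,u,\sqrt{1-\|u\|^2}\Big),$$
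$$\Phi(u)=\chi(u)\otimes\varphi(u_1/s)\otimes\dots\otimes\varphi(u_n/s).$$
We work in the span of the $\Phi(u)$, $u\in U$. Since $\langle\varphi(x),\varphi(y)\rangle=e^{-(x-y)^2/2}$,
$$\langle\Phi(u),\Phi(u')\rangle=\chi(u)^\top\chi(u')\,e^{-\|u-u'\|^2/(2s^2)}.\tag5$$

(i) By concavity of $-x\log x$, $\mathrm{Ent}(\rho)$ is at most the Shannon entropy of the diagonal of $\rho$ in the product basis. That diagonal is the law of a tuple $(N_0,\dots,N_n)$. Here $N_0$ takes $n+2$ values and, given $u$, each other $N_j$ is Poisson with mean $u_j^2/s^2$.

A nonnegative integer variable of mean $x$ has entropy at most $h(x)$, the entropy of the geometric law. Also $\sum_{j\ge1}\mathbb EN_j\le s^{-2}$. The claim follows because entropy is subadditive and $h$ is concave and increasing.

(ii) The map $u\mapsto(z,(I-gg^\top)^{1/2}u)\in\mathbb R^{n+1}$ preserves distances. By (5), there is therefore a linear isometry $J$ on the span with
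$$J\Phi(u)=\chi(u)\otimes\varphi(z/s)\otimes\omega(u),\qquad\|\omega(u)\|=1 .$$
It suffices to construct an operator $\tilde H$ with the required properties on the first two factors. We then take $H=J^*(\tilde H\otimes I)J$.

*Case $i=0$.* Here $s=1$. Let $\nu=(g^\top w,-g,0)$, let $e$ be the first coordinate vector, and put $K=e\nu^\top+\nu e^\top$. Then $\chi(u)^\top K\chi(u)=z$ and $\|K\|\le2\sqrt2$.

Let $\Pi$ be the projection that deletes coordinate $m=0$. Then
$$\langle\varphi(z),\Pi\varphi(z)\rangle=\|\Pi\varphi(z)\|^2=1-e^{-z^2}\le z^2.$$
So $\tilde H=K\otimes\Pi$ has all three properties.

*Case $i\ge1$.* Put $q=1-s^2/\sigma_i^2\in(0,1)$ and $x=z/s$, so that $(1-q)x^2=z^2/\sigma_i^2$. Define an operator $B$ by
$$(B\xi)_0=0,\qquad(B\xi)_m=\sqrt{m+1}\,q^m\xi_{m+1}\quad(m\ge1).$$
Then $\|B\|^2\le\sup_m(m+1)q^m\le1/(1-q)=\sigma_i^2/s^2$.

For $\varphi=\varphi(x)$ we have $\sqrt{m+1}\,\varphi_{m+1}=x\varphi_m$, and $(\varphi_m^2)_m$ is the Poisson law of mean $x^2$. Hence
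$$\begin{aligned}
\langle\varphi,B\varphi\rangle&=x\sum_{m\ge1}q^m\varphi_m^2=x\big(e^{-(1-q)x^2}-e^{-x^2}\big),\\
\|B\varphi\|^2&=x^2\sum_{m\ge1}q^{2m}\varphi_m^2\le x^2e^{-(1-q)x^2},\\
\|B^*\varphi\|^2&=\sum_{m\ge1}(m+1)q^{2m}\varphi_m^2\le2\sum_{m\ge1}mq^m\varphi_m^2\le2x^2e^{-(1-q)x^2}.
\end{aligned}$$
So $\tilde H=I\otimes\frac s2(B+B^*)$ has all three properties. ∎

**Step 1: the player.** Let $\eta_\theta=1/\sum_ic_i\le1$ and $\delta=\min_\theta\eta_\theta/T$. Choose a finite $W\subset\mathcal D$ such that every point of $\mathcal D$ is at distance less than $\delta$ from $W$.

Consider the game with moves $w_t\in W$ and $\|g_t\|\le1$. With $z_t(u)=g_t^\top(w_t-u)$, define its payoff and value by
$$\Lambda=\eta_\theta\Big(\sum_t\big(z_t(u)-\phi_\theta(z_t(u))\big)-V_\theta\Big),\qquad \mathrm{val}=\min_{w_1}\sup_{g_1}\cdots\min_{w_T}\sup_{g_T}\sup_{u,\theta}\Lambda .$$
In each round, the player treats the observed gradients as the $g_s$ and chooses a point attaining the current minimum. This guarantees $\Lambda\le\mathrm{val}$ for all $(u,\theta)$. It remains to show that $\mathrm{val}\le T\delta$, because $T\delta\le\eta_\theta$.

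Fix $\gamma<\mathrm{val}$. The environment has a deterministic strategy that forces $\Lambda>\gamma$ on every path in $W^T$. Under it, $g_t$ is a function of $w_{1:t}$, and $(u,\theta)$ is a function of $w_{1:T}$. In particular, $u$ ranges over a finite set $U$. We construct a law on $W^T$ with $\mathbb E\Lambda\le T\delta$.

**Step 2: a random path that tracks its own comparator.** We define the transition probabilities backwards in time. Fix a history $w_{1:t-1}$, and suppose the law of the continuation is defined after each next move $w\in W$.

For $x\in\mathcal D$, let $\pi_w(x)$ be the probability vector on $W$ proportional to $(\delta-\|x-w\|)_+$. The map
$$x\mapsto\frac{\sum_w\pi_w(x)\,\mathbb E[\eta_\theta u\mid w_{1:t-1},w]}{\sum_w\pi_w(x)\,\mathbb E[\eta_\theta\mid w_{1:t-1},w]}$$
is continuous from $\mathcal D$ to $\mathcal D$. By Brouwer's theorem it has a fixed point $\bar w_t$. Draw $w_t$ from $\pi(\bar w_t)$.

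Let $\mu_t$ be the conditional law of $(u,\theta)$ given $w_{1:t}$. By construction,
$$\int\eta_\theta(\bar w_t-u)\,d\mu_{t-1}=0,\qquad\|w_t-\bar w_t\|\le\delta .\tag6$$
In the integrals below, $g_t$ and $w_t$ are held fixed. By (6), $\int\eta_\theta z_t(u)\,d\mu_{t-1}\le\delta$. Therefore
$$\mathbb E\Big[\eta_\theta\sum_tz_t(u)\Big]\le T\delta+\mathbb E\sum_t\int\eta_\theta z_t(u)\,d(\mu_t-\mu_{t-1}).\tag7$$

**Step 3: one schedule and one scale.** Fix a schedule $\vartheta$ with $p_\vartheta=\Pr(\theta=\vartheta)>0$, and fix $i\ge0$. Take $\Phi$ from Lemma 12 and let
$$X_t=\int\mathbf 1\{\theta=\vartheta\}\,\Phi(u)\Phi(u)^\top d\mu_t .$$
This is a martingale. The matrix $X_T$ is zero or a rank-one projection, so $\mathrm{Ent}(X_T)=0$. Lemma 12(i), applied to $X_0/p_\vartheta$, gives
$$\mathrm{Ent}(X_0)\le p_\vartheta\big(S(\sigma_{i+1})+\log(1/p_\vartheta)\big).$$

Let $H_t$ be the matrix of Lemma 12(ii) for $(g_t,w_t)$. Lemma 10 with $\alpha=a_i$ yields
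$$\begin{aligned}
&\mathbb E\sum_t\int\mathbf 1\{\theta=\vartheta\}\,\psi_i(z_t(u))\,d(\mu_t-\mu_{t-1})\\
&\qquad\le\mathbb E\Big[\mathbf 1\{\theta=\vartheta\}\sum_t\frac8{a_i}z_t(u)^2e^{-z_t(u)^2/\sigma_i^2}\Big]+c_i\,p_\vartheta\Big(S(\sigma_{i+1})+\log\frac1{p_\vartheta}\Big).
\end{aligned}$$

**Step 4: summation.** Sum over $i$, multiply by $\eta_\vartheta$, and sum over $\vartheta$. The probability space is finite, so these sums commute with expectations.

Since $\eta_\vartheta\sum_ic_i=1$, the logarithmic terms total $\sum_\vartheta p_\vartheta\log(1/p_\vartheta)\le\log|\Theta|$. Hence the last term of (7) is at most
$$\mathbb E\Big[\eta_\theta\Big(\sum_t\phi_\theta(z_t(u))+V_\theta\Big)\Big].$$
Thus $\gamma<\mathbb E\Lambda\le T\delta$. Since $\gamma<\mathrm{val}$ was arbitrary, $\mathrm{val}\le T\delta$. ∎

## Appendix F. Proof of Theorem 5

Normalize $G=D=1$, so that $\beta_t\le1$ and $\mathcal R_T\le T$. Fix $k$ and the curvatures. We may assume $k\le T^2$, $1/\beta_{(2k)}\le T$ and $\mathcal H_k<\infty$, since otherwise the claim is trivial.

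**The schedule.** Let $a$ be the least power of two with
$$a\ge\max\{1,\ \sqrt k/L,\ 128/\beta_{(2k)}\}.$$
Then $a\le256T$. Put $K_i=\#\{t:a_i\beta_t<32\}$. This sequence is nondecreasing, $K_1<2k$, and $K_i=T$ whenever $a_i<1$.

Let $y_i$ be the least element of $\{0,1,2,4,8,\dots\}$ with $2^{y_i}\ge K_i/(2k)$, and let $y_\infty=\max_iy_i$. Set
$$b_i=\min\Big\{y_\infty,\ \max_{j\le i}2^{i-j}y_j\Big\}.$$
Then $\theta=(a,b)$ is a schedule and $b_i\ge y_i$. It depends only on $k$ and the sorted curvatures.

**The number of schedules.** Unless $b$ is identically zero, it is zero at first, then increases strictly through powers of two, and then stays constant. So it is determined by its first nonzero index and its set of values.

The first nonzero index is $O(\log(2T))$. The nonzero values are powers of two not exceeding $2\log_2(2T)$, so there are $O(\log(2T))$ possible sets. There are also $O(\log(2T))$ choices of $a$.

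Let $\Theta$ be the set of all schedules that can arise. Then $\log|\Theta|=O(\ell)$. Use the player of Theorem 4 for this $\Theta$. By (3),
$$\mathcal R_T(u)\le\sum_t\big(\phi_\theta(z_t)-\tfrac{\beta_t}2z_t^2\big)+V_\theta+1 .\tag8$$

**The penalty.** Let $i(t)$ be the least $i$ with $a_i\beta_t<32$. A geometric sum gives $\sum_{i<i(t)}8/a_i\le\beta_t/3$. So by Lemma 11(iv), the $t$-th summand of (8) is at most $\frac{100}a4^{-b_{i(t)}}$.

If $t$ is the $j$-th flattest round, then $K_{i(t)}\ge j$, and hence $4^{-b_{i(t)}}\le\min\{1,(2k/j)^2\}$. These numbers sum to at most $4k$. The sum in (8) is therefore at most
$$400k/a\le400L\sqrt k.$$

**The entropy cost.** If $K_i\le2k$, then $y_i=0$. Otherwise
$$y_i\le2\log_2(K_i/k)\le6\sum_{k<j\le K_i}\frac1j.$$
For $j\le T$, the condition $j\le K_i$ is equivalent to $a_i<32/\beta_{(j)}$. Therefore
$$\sum_ia_iy_i\le6\sum_{j=k+1}^T\frac1j\cdot\frac43\cdot\frac{32}{\beta_{(j)}}=256\,\mathcal H_k .$$
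Since $b_i\le\sum_{j\le i}2^{i-j}y_j$, we also have
$$\sum_ia_ib_{i+1}=4\sum_ia_ib_i\le8\sum_ia_iy_i.$$
Now $\sigma_{i+1}=2^{-i-b_{i+1}}$, so Lemma 11(i) and (ii) give
$$\sum_ia_iS(\sigma_{i+1})\le\sum_ia_i\big(S(2^{-i})+2nb_{i+1}\big)=O\big(a\log^2(2n)+n\mathcal H_k\big).$$

Next consider $\sum_i\min\{1,\sigma_i\}S(\sigma_{i+1})$. The terms with $a_i\ge1$ are dominated by the sum just bounded. If $a_i<1$, then $i\ge1$ and $b_i=b_{i+1}=y_\infty$, so $\sigma_{i+1}=\sigma_i/2$. Such a term is at most $4\int_{\sigma_i/4}^{\sigma_i/2}S(s)\,ds$. These intervals do not overlap, so Lemma 11(iii) bounds the total by $O(\sqrt n)$.

Finally, $\sum_ic_i=O(a)$. Altogether,
$$V_\theta=O\big(aL^2+n\mathcal H_k+\sqrt n\big).$$

**Conclusion.** By the choice of $a$,
$$aL^2=O\big(L^2+L\sqrt k+L^2/\beta_{(2k)}\big).$$
We have $L^2=O(n+\ell)=O(k)$, so both $L^2$ and $\sqrt n$ are $O(L\sqrt k)$. Also $1/\beta_{(2k)}\le2\mathcal H_k$, so $L^2/\beta_{(2k)}=O(n\mathcal H_k+\ell/\beta_{(2k)})$. Substituting in (8) proves the first claim.

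If the sorted list is known, take the best $k\ge n$ and let $\Theta$ contain only its schedule. Then $\log|\Theta|=0$, and the same argument applies with $\ell$ replaced by $1$. ∎

## Appendix G. Proof of Theorem 6

Let $d=\lfloor\log_2n\rfloor$ and $m=\lfloor\sqrt{k/d}\rfloor\ge\frac12\sqrt{k/d}$.

**The tournament.** Before play, the environment draws a knockout tournament with $d$ stages among the basis vectors $e_1,\dots,e_{2^d}$. Different matches use independent randomness.

A match between $e_i$ and $e_j$ lasts $m^2$ rounds. A score $q$ starts at $1/2$. In each round it moves by $y_t/(2m)$, where $y_t$ is a uniform sign, until it is absorbed at $0$ or $1$. At the end, $e_i$ wins with probability equal to the final score. Let $u$ be the champion.

**The costs.** Matches are presented one at a time, stage by stage, using at most $nk$ rounds. Call a round *active* if the score moves. All other rounds have cost $0$.

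In an active round that starts at score $q$, put
$$x_t=(1-q)e_i-qe_j,\qquad s_t(w)=\tfrac12(x_t^\top w-y_t)^2 .$$
If the champion does not play in this match, the cost is $s_t$. If it does, the cost is the tangent plane of $s_t$ at $w_t$.

On the unit ball, $|x_t^\top w-y_t|\le2$. So all costs are $2$-Lipschitz, and $s_t$ satisfies Assumption 1 with $\beta_t=1/4$. At most $dm^2\le k$ rounds use a tangent plane.

**What the player knows.** In both cases the player observes $s_t(w_t)$ and $\nabla s_t(w_t)$. Let $\mathcal F_t$ be generated by the player's coins, the signs before round $t$, and the results of finished matches. Then $w_t$ and $x_t$ are $\mathcal F_t$-measurable.

**The regret.** In an active round, write $\alpha_t=x_t^\top w_t$ and $\xi_t=x_t^\top u$. If the champion is absent, then $\xi_t=0$ and the regret of the round is $\alpha_t^2/2-\alpha_ty_t$. Otherwise it is $(\alpha_t-y_t)(\alpha_t-\xi_t)$. In both cases,
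$$f_t(w_t)-f_t(u)\ge y_t\xi_t-\alpha_ty_t-\alpha_t\xi_t .\tag9$$

Suppose the current stage has $1/p$ matches. Later matches are fair, so the winner of this one becomes champion with probability $p$. The score is a martingale, so with $q'=q+y_t/(2m)$,
$$\mathbb E[\xi_t\mid\mathcal F_t,y_t]=p\big(q'(1-q)-(1-q')q\big)=\frac{p\,y_t}{2m}.$$
Thus $y_t$ and $\xi_t$ both have mean zero given $\mathcal F_t$. The right side of (9) has conditional mean $p/(2m)$.

By Kolmogorov's inequality, absorption within $j$ steps has probability at most $j/m^2$. So the expected number of active rounds in a match is at least
$$\sum_{j=0}^{m^2-1}\Big(1-\frac j{m^2}\Big)\ge\frac{m^2}2.$$
Each stage therefore contributes at least $\frac1p\cdot\frac{m^2}2\cdot\frac p{2m}=\frac m4$. Summing over the stages gives $\mathbb E\,\mathcal R_T(u)\ge dm/4\ge\sqrt{kd}/8$. ∎

## Appendix H. Proofs in Sections 4 and 5

**Proof of Corollary 7** We have $\beta_t\|\nabla_t\|^2=\|r_t\|^2/\beta_t\le n/\beta_{(1)}$. Use (2) with $Q_j=nj/\beta_{(1)}$ and $\lambda=1/\beta_{(1)}$. The $j$-th logarithm is $\log(1+1/j)\le1/j$. The claim follows from Theorem 2(a), since $D^2=2$ and $\beta_{(j)}\ge\hat r_{(j)}$. ∎

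**Proof of Corollary 8** The proof of [11, Theorem 12] shows that, for every $\lambda>0$,
$$\mathcal R_T(w)\le\frac12\sum_ty_t^2\,x_t^\top\Big(\lambda I+\sum_{s\le t}x_sx_s^\top\Big)^{-1}x_t+\frac\lambda2y_{(1)}^2\kappa .$$
Deleting the rounds with $y_t=0$ can only increase the sum. What remains of it is $P(\lambda)$ for $v_t=-y_tx_t$ and $\beta_t=y_t^{-2}$.

Apply (2) with $Q_j=jR^2$ and $\lambda=n/\kappa$. The first logarithm is $\log(1+R^2\kappa/n^2)$. For $j\ge2$, the $j$-th is at most $1/(j-1)$. ∎
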